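# Sharp sample-complexity exponents for geometry-blind kernels on translation-invariant quantum data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods can learn properties of quantum many-body states from classical shadows. For translation-invariant states with exponentially decaying correlations, Chinzei et al. showed that a kernel built on the lattice geometry learns few-body polynomials from a number of examples independent of the system size $n$. We determine what becomes of this guarantee for *geometry-blind* kernels, which are invariant under relabeling the qubits. We work at a fixed small error, with a number of shots per example independent of $n$. For every local polynomial $g$, the best geometry-blind kernel needs $\Theta(n^{\nu(g)})$ examples in the worst case, where $\nu(g)$ is an explicit overlap exponent. The lower bound covers all unclipped predictors in the span of the kernel. For $m$-body, degree-$p$ polynomials with $m\ge2$, the largest exponent is $p(m-2)$. Thus two-body polynomials can be learned from constantly many examples without geometry, while three-body correlators cannot. For the shadow kernel with fixed hyperparameters, we determine the complexity up to logarithmic factors, with or without clipping. In particular, the exponent in its known upper bound cannot be improved.

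## I. Introduction

Quantum experiments can prepare many-body states that are difficult to simulate, and randomized measurements convert these states into classical shadows [2]. A classical algorithm can then learn a physical property from labeled shadows. The shadow kernel of Huang et al. [3] does this with polynomially many examples for polynomials of few-body expectation values. The degree of this polynomial cost decides whether the method remains usable on large systems.

Chinzei, Tran, Matsumoto, Endo, and Oshima [1] proposed the geometrically local quantum kernel (GLQK), which compares shadows on small lattice windows. On translation-invariant states with a finite correlation length, it learns any $m$-body, degree-$p$ polynomial of bounded coefficient norm from a number of examples independent of $n$. For the shadow kernel they obtained $O(n^{mp-\beta_g})$ examples, where $p\le\beta_g\le mp$ counts the local factors of the target.

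Both results are upper bounds. They leave open whether the shadow kernel actually needs more data, and whether constant sample complexity requires knowledge of the geometry. These questions are delicate under translation symmetry. A local target then depends on only a constant number of parameters, so the usual dimension counts give no growth in $n$.

In this paper, we answer both questions for every local polynomial (Table I). We construct a geometry-blind *cumulant kernel* and prove that no geometry-blind kernel has a smaller exponent, for unclipped predictors and a fixed number of shots. We also prove a lower bound for the shadow kernel that matches the exponent obtained in [1].

The resulting threshold lies between two-body and three-body targets. On translation-invariant clustering data, all five regression targets tested in [1] can be learned from constantly many examples by a kernel that knows nothing about the lattice. For $\langle Z_1Z_2Z_3\rangle$, every such kernel needs $\Omega(n)$ examples.

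**Table I.** Exponents of $n$ in the worst-case number of examples, for translation-invariant clustering states. The error is fixed and sufficiently small, the correlation length is fixed and sufficiently large, and the shadow size is independent of $n$. The GLQK has exponent zero for all the polynomial targets [1].

| Target | Best geometry-blind kernel | Shadow kernel |
|---|---|---|
| Local polynomial $g$ | $\nu(g)$ | $\mu(g)$ |
| Local weight-$m$ correlator, $m\ge2$ | $m-2$ | $m-1$ |
| Its $p$th power | $m-2$ | $p(m-1)$ |
| Worst $m$-body, degree-$p$ polynomial, $m\ge2$ | $p(m-2)$ | $p(m-1)$ |
| Entropy of $w\ge2$ fixed sites | $w-2$ | unbounded as $\epsilon\to0$ |

## II. Results

### A. Problem: learning without geometry

We consider $n$ qubits on a periodic $D$-dimensional hypercubic lattice. Following [1], a state has the exponential clustering property (ECP) with length $\xi$ if
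$$|\langle O_AO_B\rangle-\langle O_A\rangle\langle O_B\rangle|\le\|O_A\|\,\|O_B\|\,e^{-\operatorname{dist}(A,B)/\xi}$$
for all observables on all regions $A,B$. A distribution $\mathcal D$ over states is *$\xi$-admissible* if its states are translation invariant and have this property.

A shadow of size $T$ is an array $S=(a_{jt})$ indexed by sites $j$ and shots $t\le T$. The entry $a_{jt}\in\Omega=\{\pm e_X,\pm e_Y,\pm e_Z\}\subset\mathbb R^3$ records the random Pauli basis and the outcome. We call $(j,t)$ a *cell* and $(a_{jt})_{t\le T}$ the *column* at $j$.

The training set consists of $N$ independent pairs $(S_i,g(\rho_i))$ with $\rho_i\sim\mathcal D$. A *kernel model* and its loss are
$$h(S)=\alpha_0+\sum_{i=1}^N\alpha_ik(S_i,S),\qquad L(h)=\mathbb E_{\rho,S}\,(g(\rho)-h(S))^2 .$$

**Definition 1.** A function $k$ is *geometry-blind* if $k(\pi S,\pi S')=k(S,S')$ for every permutation $\pi$ of the sites.

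The shadow kernel [3] with hyperparameters $\tau,\gamma>0$ is an example. With $\tau'=\tau e^{\gamma/2}$ and $\gamma'=9\gamma/2$, it reads
$$k_{\rm SK}(S',S)=\Psi(Y)=\exp\Big(\frac{\tau'}{T^2}\sum_{s,t=1}^Te^{\gamma'Y_{st}}\Big),\qquad Y_{st}=\frac1n\sum_ja'_{js}\cdot a_{jt}.\tag{1}$$

We study two kinds of targets.

- An *$m$-body, degree-$p$ polynomial* is $g=\sum_ic_i\prod_{l=1}^p\langle P_{il}\rangle$, where the Pauli strings have weight $|P_{il}|\le m$. Their supports may be arbitrarily spread out. We write $\|g\|_1=\sum_i|c_i|$.
- A *local target* is a continuous function of the marginal $\rho_W$ that is real analytic near the maximally mixed state. The finite set $W\subset\mathbb Z^D$ and the function do not depend on $n$.

A *local polynomial* is a local target that is a polynomial.

### B. Overlap exponent and excess weight

To write a target in *reduced form*, delete identity factors, identify Pauli strings that are translates of one another, and collect like terms. For a local target, do this to its Taylor series at the maximally mixed state. The *monomials of $g$* are those whose coefficients remain nonzero.

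**Definition 2.** Let $M=\prod_l\langle P_l\rangle$ be a monomial. Its *excess weight* is
$$\mu(M)=\sum_l(|P_l|-1).$$
Now partition its factors into groups, translate each factor arbitrarily, and let $J_1,J_2,\dots$ be the unions of the supports within the groups. The *overlap exponent* is
$$\nu(M)=\min\sum_i(|J_i|-2)_+,$$
where the minimum runs over all partitions and translations. For local targets, translations are taken in $\mathbb Z^D$. We let $\mu(g)$ and $\nu(g)$ be the suprema over the monomials of $g$.

For example, $\langle Z_1Z_2Z_3\rangle^p$ has $\nu=1$ and $\mu=2p$. The product $\langle Z_1Z_2Z_3Z_4\rangle\langle Z_1Z_2Z_3Z_5\rangle$ has $\nu=3$ and $\mu=6$. Every $m$-body, degree-$p$ polynomial has $\nu(g)\le p(m-2)_+$, and this value is attained (Sec. IV A).

### C. Cumulant kernel

From $p$ shots, form the vector $x=(x_j)_j$ with
$$x_j=\bigotimes_{t=1}^p(1,3a_{jt})\in\mathbb R^{4^p}.$$
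From $r$ copies $x^{(1)},\dots,x^{(r)}$ that use disjoint shots, form
$$v=\sum_{l=1}^re^{2\pi \mathrm i l/r}x^{(l)},\qquad \phi_r=\frac{v^{\otimes r}}{r\sqrt n}.$$

Let $\mathcal R$ be the set of tuples $(r_1,\dots,r_s)$ of positive integers, including the empty tuple, such that $\sum_lr_l\le mp$ and $\sum_l(r_l-2)_+\le\nu$. For each tuple, form vectors $v_1,\dots,v_s$ of these orders from disjoint shots. Different tuples may reuse shots. The *cumulant kernel* is
$$k_\nu(S,S')=\operatorname{Re}\sum_{(r_1,\dots,r_s)\in\mathcal R}\ \prod_{l=1}^s\frac{\langle v_l,v_l'\rangle^{r_l}}{r_l^2\,n}.\tag{2}$$
It is positive semidefinite, with feature vector $\Phi=\bigoplus_{\mathcal R}\bigotimes_l\phi_{r_l}$, and it is geometry-blind. It uses $T=mp^2$ shots and takes $O(n)$ operations to evaluate.

**Theorem 1.** *Fix $m,p,D,\xi$. There is a constant $C$ with the following property. Let $\epsilon\in(0,1/2)$ and $n\ge C/\epsilon^2$. Let $g$ be an $m$-body, degree-$p$ polynomial with $\|g\|_1\le1$ and $\nu(g)\le\nu$, and let $\mathcal D$ be $\xi$-admissible. Then minibatch gradient descent with $k_\nu$ returns a kernel model with $\mathbb E\,L(h)\le\epsilon^2$ from*
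$$N\le C\,n^{\nu}\,\epsilon^{-4}\log(1/\epsilon)$$
*shadows of size $T=mp^2$.*

The proof is in Sec. S2. For $m=2$ we may take $\nu=0$. This recovers the constant sample complexity of [1] with no windows and no adjacency information in the kernel.

### D. Rigorous lower bound for all geometry-blind kernels

The exponent in Theorem 1 is optimal for each local polynomial separately.

**Theorem 2.** *Let $g$ be a local target with $\nu=\nu(g)\ge1$. There are constants $\xi,c,C>0$ and, for all large $n$, a $\xi$-admissible distribution with the following property. For all $N,T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over the training set, every kernel model of every geometry-blind kernel satisfies*
$$L(h)\ge\frac{c}{1+C^TN/(\delta n^{\nu})}.$$

The proof is in Sec. S4. The kernel need not be smooth, bounded uniformly in $n$, or positive semidefinite. Both the kernel and the coefficients may be chosen with full knowledge of $g$, $\mathcal D$, and the training set.

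The constant $c$ does not depend on $T$. Hence there is a fixed error that requires $\Omega(n^\nu)$ examples for every fixed $T$, and $n^{\nu-o(1)}$ examples whenever $T=o(\log n)$.

Theorem 2 separates the GLQK from all geometry-blind kernels. The guarantee in [1] is stated for clipped models, but this does not affect the comparison. Its hypotheses are bounded independently of $n$, so the clipping level can be set high enough to be inactive.

### E. Rigorous lower bound for the shadow kernel

The shadow kernel is governed by the excess weight.

**Theorem 3.** *Fix $\tau,\gamma>0$. Let $g$ be a local target that has a monomial of excess weight $\mu\ge1$. There are constants $\xi,\epsilon_0>0$ and, for all large $n$, a $\xi$-admissible distribution on a bounded number of states with the following property. For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, if $n$ is large, $T\le n^{1/3}$, and*
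$$N\le\frac{c_\delta\,n^{\mu}}{T^4\log^{\mu+1}n},\tag{3}$$
*then with probability at least $1-\delta$ every shadow-kernel model has $L(h)\ge\epsilon_0^2$. This remains true if $h$ is clipped to any interval $[-C_0,C_0]$ containing all possible labels.*

The proof is in Sec. S5. Conversely, the weight estimate in the proof of [1, Theorem 6] is made term by term. It gives $N=O(n^{\mu(g)})$ for a local polynomial at fixed error. The exponent is therefore exactly $\mu(g)$. In Sec. IV A we deduce that the exponent $mp-\beta_g$ of [1] is optimal for every choice of $m$, $p$, and $\beta_g$.

The same obstruction applies to support vector machines.

**Corollary 1.** *Fix $\tau,\gamma>0$ and a Pauli string $P$ on $\mathbb Z^D$ of weight $m\ge2$. For some constants $b,c,\xi>0$, there is a $\xi$-admissible uniform distribution on two states with $\langle P\rangle=\pm b$ such that the following holds. Under the conditions on $n,T,N$ in Theorem 3 with $\mu=m-1$, with probability at least $1-\delta$, the sign of every shadow-kernel model has classification error at least $c$.*

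### F. Beyond polynomial functions

For any local target and any fixed error, the cumulant kernel with a suitable fixed $p$ needs only $O(n^{(|W|-2)_+})$ examples (Sec. S2). This is sharp for the von Neumann entropy of $\rho_W$. Indeed, let $P=Z^{\otimes W}$ and set all other Pauli expectations to zero. The entropy becomes
$$|W|\ln2-\sum_{r\ge1}\frac{\langle P\rangle^{2r}}{2r(2r-1)}.$$
Every $\langle P\rangle^{2r}$ is thus a monomial of the entropy, with $\nu=(|W|-2)_+$ and $\mu=2r(|W|-1)$. Theorems 2 and 3 give the following.

**Corollary 2.** *Consider the entropy of $w\ge2$ fixed sites on $\xi$-admissible data, with $\xi$ a sufficiently large constant and $T$ independent of $n$. At a sufficiently small fixed error, the best geometry-blind kernel needs $\Theta(n^{w-2})$ examples in the worst case. For every $A$, there is a fixed error at which the shadow kernel with fixed $\tau,\gamma$ needs more than $n^A$ examples in the worst case.*

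## III. Discussion

The advantage of the GLQK over the shadow kernel on translation-invariant data has two parts. For a local polynomial, a factor of order $n^{\mu-\nu}$ can be removed by a better geometry-blind kernel and training rule. The remaining factor $n^\nu$ requires a kernel that distinguishes the sites.

Our lower bounds concern kernel models, not arbitrary learning algorithms. They are worst-case bounds, attained on separable mixed states, and particular physical ensembles may be easier.

Theorem 2 needs some restriction on $T$. When $T\ge3\log_3n$, the columns of a training shadow are distinct with high probability. Every function is then a section of some geometry-blind $k$ chosen after seeing the data.

We do not know whether Theorem 2 extends to clipped models, or whether the logarithms in Theorem 3 can be removed.

## IV. Methods

### A. Evaluating the exponents

**The largest overlap exponent.** Putting each factor in its own group gives $\nu(g)\le p(m-2)_+$. For equality when $m\ge2$, let $P_l$ be the $Z$-string on $\{0,m^l,2m^l,\dots,(m-1)m^l\}$ along one axis, for $l=1,\dots,p$.

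Within any group, insert the translated supports in increasing order of $l$, and call two supports connected if they intersect. Before $P_l$ is inserted, each component has diameter at most $\sum_{l'<l}(m-1)m^{l'}<m^l$. Hence $P_l$ meets each component in at most one site. If it meets $s$ components, the quantity (sites) $-\,2\,$(components) increases by $m-2+s$. Each factor therefore contributes at least $m-2$, and $\nu(\prod_l\langle P_l\rangle)=p(m-2)$.

**The exponent $mp-\beta_g$.** For a single product of $p$ nonidentity strings, $\beta_g$ is the total number of well-separated clusters in their supports [1]. Given $p\le\beta<mp$, choose $p$ strings of weight $m$ that consist of $\beta$ intervals in total, at mutual distances tending to infinity. Their product $g$ has $\beta_g=\beta$.

Let $M$ be the product of the expectations of the $\beta$ intervals. Up to translations, $M$ is a fixed local monomial with $\mu(M)=mp-\beta$. The hard states for $M$ have finite-range correlations (Lemma 2), so $g=M$ on them. Theorem 3 thus applies to $g$.

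### B. Intuitive mechanism

This subsection is heuristic and is not used in the proofs. A geometry-blind kernel sees sums over sites, whose fluctuations have size $\sqrt n$. A connected $r$-body correlation occurs at $n$ positions, so it changes the normalized $r$th cumulant of such a sum by about $n^{1-r/2}$. Resolving this change takes $n^{r-2}$ examples. Factors measured in different shots can be placed on the same sites, which explains the translations in Definition 2.

The shadow kernel scales the sums by $1/n$. Its signal has size $n^{-\mu}$ and is masked by shot noise of lower degree. Noise of degree $\mu$ spans about $n^\mu$ directions, and fewer examples cannot cancel it.

---

# Supplementary Information

Throughout, $C$ and $c$ are positive constants that may change from line to line. They may depend on the fixed parameters of the theorem being proved, but never on $n$, $N$, or $T$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

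## S1. Related works

### A. Quantum kernels

The closest works are [1] and [3], whose sample-complexity results for these kernels are upper bounds. We use the setting of [1] and its idea of averaging a weight vector over translations. Exponential concentration [4] is a different obstruction, which concerns the estimation of kernel values. Here all kernel values are computed exactly from the shadows.

### B. Lower bounds for kernel methods

Dimension arguments [5, 6] give lower bounds when many orthogonal targets must be approximated. Limitations of rotation-invariant kernels are proved in [7, 8], and a lower bound for the span of a neural tangent kernel in [9]. The benefits of convolutional structure and the cost of equivariance are studied in [10–12]. Random features applied to spiked higher-order cumulants are examined in [13].

In our problem the target is fixed and known, the states form a family of bounded dimension, and the geometry appears in the correlations of every example. The training set is therefore far from permutation invariant. Lemma 4 is the step that recovers a dimension count in this situation.

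### C. Cumulants and optimization

The root-of-unity formula behind (2) is due to Good [14]. Cumulants have been combined with kernels in [15], and squared inner products are used for covariance testing in [16]. The role of squared covariance eigenvalues in stochastic gradient descent appears in [17], and comparisons with ridge regression appear in [18]. Lemma 5 adapts the decoupling argument for matrices with independent columns in [19].

## S2. Rigorous guarantee for the cumulant kernel

Fix a translation-invariant state $\rho$ with the ECP. Let $K_r$ be the $r$th cumulant tensor of $x$.

**Lemma 1.** *For $r\le mp$, the mean of $\phi_r$ is $\bar\phi_r=K_r/\sqrt n$. Moreover,*
$$\|\bar\phi_r\|\le C,\qquad\|\operatorname{Cov}\phi_r\|\le C/n .$$
*For every fixed shadow $S$ and a random shadow $S'$ of $\rho$,*
$$\mathbb E\,|\langle\phi_r(S),\phi_r(S')\rangle|^2\le Cn^{(r-2)_+}.$$

*Proof.* **(i) Summability.** Consider $s\le2mp$ coordinates of $x$ whose sites have diameter $d>0$. These sites split into two nonempty sets at distance at least $d/s$.

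A bounded function of one shot on a region corresponds to a bounded observable on that region. Apply the ECP in each of the $p$ shots. It shows that making the two sets independent changes every moment by at most $Ce^{-d/(s\xi)}$. The joint cumulant vanishes for independent sets, so it is at most $Ce^{-d/(s\xi)}$ in absolute value.

Consequently, if one index of $K_s$ is fixed, the absolute sum over the other indices is at most $C$. The entries of $K_s$ thus have absolute sum and squared sum at most $Cn$.

**(ii) Mean.** Cumulants add over independent copies. The $s$th cumulant of $v$ is therefore $\sum_le^{2\pi \mathrm i ls/r}K_s$. This vanishes for $0<s<r$ and equals $rK_r$ for $s=r$. Hence $\mathbb E\,v^{\otimes r}=rK_r$, which gives the mean and its norm bound.

**(iii) Covariance.** Expand an entry of $\mathbb E[v^{\otimes r}(v^{\otimes r})^*]$ into cumulants, summing over partitions of its $2r$ indices. By (ii), a block contained in one half contributes zero unless it is that entire half. The partition into the two halves gives the product of the means.

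In every other surviving partition, each block meets both halves. Mixed cumulants of $v$ and $\bar v$ are bounded multiples of cumulants of $x$. By (i), the matrix associated with such a partition has absolute row and column sums at most $C$. Its operator norm is then at most $C$. Dividing by $r^2n$ gives the covariance bound.

**(iv) Second moment.** The entries of $v$ are bounded. Thus $\|\phi_r(S)\|^2\le Cn^{r-1}$, and (i) gives $|\langle\phi_r(S),\bar\phi_r\rangle|\le C$. By (iii), the second moment is at most $C+Cn^{r-2}$. ∎

**Proof of Theorem 1.**

**(i) Representing the target.** Take a monomial of $g$, with an optimal grouping and translations. Consider one group with union support $J$, and assign its factors to different shots. The product of its factors equals $\mathbb E\prod_{j\in J}x_j^{c_j}$, where the coordinate $c_j$ lists the Pauli letters of the factors at $j$.

Expand this moment into cumulants over partitions of $J$. The blocks $B$ of any partition satisfy $\sum_B(|B|-2)_+\le(|J|-2)_+$. Hence the monomial is a sum of at most $C$ products of cumulant entries, with orders in $\mathcal R$.

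By translation invariance, any entry of $K_r$ equals $\langle w,\bar\phi_r\rangle$. Here $w$ is $n^{-1/2}$ times the sum of the $n$ translates of the corresponding basis vector, so $\|w\|=1$. Different factors in each summand of $\Phi$ are independent given $\rho$. It follows that
$$g(\rho)=\langle w_*,\mathbb E[\Phi\mid\rho]\rangle,\qquad\|w_*\|\le C,$$
for a vector $w_*$ independent of $\rho$.

**(ii) Moment bounds.** Regard the feature space as real, with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Let $\Sigma=\mathbb E\,\Phi\otimes\Phi$, and let $L(w)$ be the loss of the linear predictor $w$.

Given $\rho$, a summand of $\Phi$ has second moment $\bigotimes_l(\bar\phi_{r_l}\bar\phi_{r_l}^*+\operatorname{Cov}\phi_{r_l})$. Since $|\mathcal R|\le C$, Lemma 1 gives $\|\operatorname{Cov}(\Phi\mid\rho)\|\le C/n$. Using also the last bound of that lemma in each factor, we obtain
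$$\|\Sigma\|\le C,\qquad L(w_*)\le C/n,\qquad V:=\sup_S\mathbb E_{S'}k_\nu(S,S')^2\le Cn^\nu.\tag{S1}$$
With $\|w\|_\Sigma^2=\langle w,\Sigma w\rangle$, the last bound says $\|\Phi(S)\|_\Sigma^2\le V$ for every $S$.

**(iii) Evaluating the learning cost.** Choose a constant step size $\eta\le1/\|\Sigma\|$. Start at $w_0=0$ and use a fresh batch of $b$ examples at each step:
$$w_{s+1}=w_s+\frac\eta b\sum_{i\in\text{batch }s}\big(g(\rho_i)-\langle w_s,\Phi(S_i)\rangle\big)\Phi(S_i).$$
Every iterate is a kernel model.

The means $\bar w_s=\mathbb E w_s$ follow exact gradient descent on $L/2$. The standard bound for smooth convex functions gives $L(\bar w_s)\le L(w_*)+\|w_*\|^2/(\eta s)$ for $s\ge1$. Put $L_*=2L(w_*)$ and $A=2\|w_*\|^2/\eta$. Since also $L(0)\le L_*+A$, we have $L(\bar w_s)\le L_*+A/(s+1)$ for all $s\ge0$.

The fluctuation is $w_s-\bar w_s=\sum_{u<s}(I-\eta\Sigma)^{s-1-u}\zeta_u$, where the $\zeta_u$ are martingale differences. By (S1),
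$$\mathbb E\|\zeta_u\|_\Sigma^2\le\beta\,\mathbb EL(w_u),\qquad\beta=\eta^2V/b .$$
The map $I-\eta\Sigma$ contracts $\|\cdot\|_\Sigma$, and $L$ is quadratic. Hence $\ell_s=\mathbb EL(w_s)$ satisfies
$$\ell_s=L(\bar w_s)+\mathbb E\|w_s-\bar w_s\|_\Sigma^2\le L_*+\frac A{s+1}+\beta\sum_{u<s}\ell_u.$$

Run $s_*$ steps, put $H=\sum_{s=1}^{s_*}1/s$, and choose $b$ so that $\beta\le1/(2s_*H)$. Summing the last inequality gives $\sum_{s<s_*}\ell_s\le2(s_*L_*+AH)$. Substituting this back gives
$$\ell_{s_*}\le2L_*+2A/s_*.\tag{S2}$$
Take $s_*=\lceil4A/\epsilon^2\rceil$ and $n\ge C/\epsilon^2$. Then $\ell_{s_*}\le\epsilon^2$, and $N=bs_*\le Cn^\nu\epsilon^{-4}\log(1/\epsilon)$. ∎

**Local targets.** Approximate $g$ uniformly to within $\epsilon/4$ by a polynomial in $\rho_W$. Placing all factors in one group shows that this polynomial has $\nu\le(|W|-2)_+$. Its weight vector satisfies $\|w_*\|\le C_\epsilon$ and $L(w_*)\le\epsilon^2/16+C_\epsilon/n$. Step (iii) holds for arbitrary labels, so (S2) proves the upper bound stated in Sec. II F.

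## S3. Impurity states

### A. Construction

Fix a local target, and assume $W\subset[0,R)^D$. Let $\mathcal Q$ contain one string supported in $W$ from each translation class of nonidentity strings supported in $W$. From now on, distances are in the $\ell_\infty$ metric unless stated otherwise.

Mark each site independently with probability $1/(2R^D)$, and give each mark a uniform type $P\in\mathcal Q$. A mark at $x$ is an *impurity* if no other mark lies within distance $2R$. It *covers* the support of the translate $P_x$.

For parameters $\theta=(\theta_P)_{P\in\mathcal Q}$, place $(I+\theta_PP_x)/2^{|P|}$ on the sites of each impurity, and $I/2$ on every uncovered site. Let $\rho_\theta$ be the average over the marks.

**Lemma 2.** *Let $n$ be large and $\|\theta\|_\infty\le1/2$. Then $\rho_\theta$ is a translation-invariant state, and:*

1. *Each site is uncovered with probability at least $1/2$.*
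2. *Coverage and measurement outcomes on regions at mutual distance greater than $6R$ are independent, and the state factorizes over these regions.*
3. *$\langle P\rangle=\pi_0\theta_P$ for all $P\in\mathcal Q$, where $\pi_0>0$ is a rational constant.*

*Proof.* Positivity and translation invariance follow from the construction. At most $R^D$ positions can cover a given site, which proves 1. What happens at a site depends only on marks within distance $3R$, which proves 2.

The set $W$ meets at most one impurity. Given the marks, the expectation of $P$ therefore vanishes unless that impurity carries exactly $P$. This proves 3, with $\pi_0$ the probability of an impurity of a given type at a given position. ∎

### B. Exponential clustering

The ECP of [1] has no prefactor, so it also constrains large neighboring regions. It does not follow from finite range alone.

**Lemma 3.** *There is $\theta_0\in(0,1/2]$ such that $\rho_\theta$ has the ECP with $\xi=6RD/\ln2$ whenever $\|\theta\|_\infty\le\theta_0$.*

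*Proof.* Normalize $\|O_A\|=\|O_B\|=1$. For intersecting regions, Cauchy–Schwarz bounds the covariance by 1. Beyond lattice distance $6RD$, the covariance vanishes. It suffices to bound it by $1/2$ for disjoint regions.

Let $\lambda>0$ be small and $\theta_0=(\lambda/3)^{|W|}$. Attach to each mark of type $P$ signs $(s_j)$ with density $1+\theta_P(3/\lambda)^{|P|}\prod_js_j$ relative to uniform signs. Let $\omega_x$ denote the mark and the signs at $x$.

Given $\omega$, draw independent vectors $a_j\in\Omega$. At a covered site with Pauli letter $P_j$, use the probabilities $(1+\lambda s_ja_j^{P_j})/6$. At an uncovered site, use the uniform law. Averaging first over $a$ and then over the signs shows that
$$\rho_\theta=\mathbb E\bigotimes_j(I+a_j\cdot\sigma)/2 .$$

Let $f_A(a)\in[-1,1]$ be the expectation of $O_A$ in this product state, and let $F_A=\mathbb E[f_A\mid\omega]$. For disjoint regions, conditional independence shows that the quantum covariance equals $\operatorname{Cov}(F_A,F_B)$.

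Let $\omega'$ be an independent copy of $\omega$, and let $\omega^x$ be $\omega$ with $\omega_x$ replaced by $\omega'_x$. Then
$$F_A(\omega^x)-F_A(\omega)=\mathbb E[f_Au_x\mid\omega,\omega'],$$
where $1+u_x$ is the likelihood ratio of the two laws of $a$. The function $u_x$ has conditional mean zero, depends only on sites within $3R$ of $x$, and satisfies $|u_x|\le C\lambda$.

Each row of the conditional Gram matrix of the $u_x$ thus has at most $C$ nonzero entries, each at most $C\lambda^2$. Its norm is at most $C\lambda^2$, so
$$\sum_x(F_A(\omega^x)-F_A(\omega))^2\le C\lambda^2 .$$
The Efron–Stein inequality gives $\operatorname{Var}F_A\le C\lambda^2$, and likewise for $B$. Choose $\lambda$ so that $C\lambda^2\le1/2$. ∎

### C. Derivatives

Let $\Gamma(\theta)=g(\rho_\theta)$. By Lemma 2, $\Gamma$ is independent of $n$, and its Taylor series is the reduced form of $g$ with $\langle P\rangle$ replaced by $\pi_0\theta_P$. Decrease $\theta_0$ so that $\Gamma$ is analytic on the open cube $\|\theta\|_\infty<\theta_0$.

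Given a monomial $M$ of $g$, list its factors of weight at least two as $P_1,\dots,P_q$, with multiplicity. Omitting the weight-one factors changes neither $\mu(M)$ nor $\nu(M)$. Put
$$\partial=\partial_{\theta_{P_1}}\cdots\partial_{\theta_{P_q}}.$$
Since $M$ occurs in the series, $\partial\Gamma$ is nonzero on a dense open subset of the cube.

For a shadow of size $T$, let the *layout* $\omega$ now be the set of impurities in all $T$ shots. Its law does not depend on $\theta$. For an impurity $u$ in shot $t$, let $\theta_u$ be the parameter of its type. Let $\chi_u=\prod_ja_{jt}^{P_j}$, where the product runs over its sites and $P_j$ is its letter at $j$.

Given $\omega$, the shadow has density $\prod_{u\in\omega}(1+\theta_u\chi_u)$ relative to the uniform law. Hence, for any function $h$,
$$\partial\,\mathbb E_\theta h=\mathbb E_\omega\sum_{\mathbf u}I_{\mathbf u},\qquad I_{\mathbf u}=\mathbb E_{\rm unif}\Big[h\,\prod_{l=1}^q\chi_{u_l}\prod_{u\in\omega\setminus\mathbf u}(1+\theta_u\chi_u)\Big].\tag{S3}$$
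The sum runs over tuples $\mathbf u=(u_1,\dots,u_q)$ of distinct impurities of $\omega$, with $u_l$ of type $P_l$. Each cell belongs to at most one impurity, although impurities in different shots may share sites.

## S4. Rigorous lower bound for geometry-blind kernels

The following lemma shows that a planted tuple has the same expected leverage as a typical tuple, however strongly its colors are correlated.

**Lemma 4.** *Let $U_1,\dots,U_\ell$ be disjoint finite sets, let $\mathcal U=U_1\times\dots\times U_\ell$, and fix $J=(j_1,\dots,j_\ell)\in\mathcal U$. Take $N$ independent random colorings of $\bigcup_lU_l$ with $A$ colors. Suppose that in each coloring the elements outside $J$ have independent uniform colors, independent of the colors on $J$.*

*Let $\mathcal W\subset\mathbb R^{\mathcal U}$ be spanned by the functions that depend on a tuple only through its colors in a single coloring. Let $\Pi$ be the orthogonal projection onto $\mathcal W$. Then*
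$$\mathbb E\,\Pi_{JJ}\le NA^\ell/|\mathcal U| .$$

*Proof.* For each coloring and each $l$, apply an independent uniform permutation of the colors on $U_l$. This does not change $\mathcal W$. After these permutations, all colors are independent and uniform, including those on $J$. All diagonal entries of $\Pi$ therefore have the same expectation. Their sum is $\dim\mathcal W\le NA^\ell$. ∎

**Proof of Theorem 2.**

**(i) The distribution.** Choose a monomial with $\nu(M)=\nu$, and a rational point of the cube where $\partial\Gamma\ne0$. Fix the weight-one coordinates of $\theta$ at this point. Let the other coordinates be uniform in a small box around it, on which $\partial\Gamma$ has constant sign. This defines $\mathcal D$, which is admissible by Lemma 3.

The law of a single cell depends only on the weight-one coordinates. It is the same for all states of $\mathcal D$, and its probabilities are multiples of $1/d$ for a constant integer $d$. Fix a map from $d^T$ colors to columns that sends the uniform law to the law of a column. Color each site of each training shadow by an independent uniform preimage of its column.

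Each site then has a uniform color, and the color determines the column. We regard the colors as part of the training set. This is harmless, because the conclusion of the theorem does not involve them.

**(ii) Leverage.** Fix a possible tuple $\mathbf u$, specified by its positions and shots. Let $J=(j_1,\dots,j_\ell)$ list the sites it covers. Choose disjoint sets $V_1,\dots,V_\ell$, each of size $n'=\lfloor cn\rfloor$, whose sites are at distance greater than $6R$ from one another and from $J$.

For a test layout $\omega$, let $U_l$ consist of $j_l$ and those sites of $V_l$ that are uncovered in all $T$ shots. Define $\mathcal W$ and $\Pi$ from the training colorings, and put $\lambda_{\mathbf u}=\Pi_{JJ}$.

The training set is independent of $\omega$ and, by Lemma 2, satisfies the hypothesis of Lemma 4. The numbers $|U_l|-1$ are independent binomials with success probability at least $2^{-T}$. Since $\mathbb E(1+\operatorname{Bin}(n',z))^{-1}\le1/((n'+1)z)$, we obtain
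$$\mathbb E\,\lambda_{\mathbf u}\le C^TNn^{-\ell}.\tag{S4}$$

**(iii) Bounding one term.** Let $h$ be any kernel model of a geometry-blind kernel, and suppose that $\omega$ contains $\mathbf u$. We claim that
$$I_{\mathbf u}^2\le C^T\lambda_{\mathbf u}\,\mathbb E\big[(h-\Gamma(\theta))^2\mid\theta,\omega\big].\tag{S5}$$

At most $\ell T$ impurities touch $J$. Let $Q$ be the law of the shadow obtained by deleting their factors from the density. Since $\|\theta\|_\infty\le1/2$, the law $Q$ is at most $2^{\ell T}$ times the original conditional law.

We have $I_{\mathbf u}=\mathbb E_Q[h\psi]$. Here $\psi$ is $\prod_l\chi_{u_l}$ multiplied by the factors $1+\theta_u\chi_u$ of the other deleted impurities, so $|\psi|\le2^{\ell T}$.

Under $Q$, the columns in $\bigcup_lU_l$ are independent and uniform, and they are independent of all other columns. Condition on those other columns. Then $\psi$ is a function of the columns at $J$. It has mean zero in each of them, because each contains a cell that occurs in some $\chi_{u_l}$ and in no other factor.

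For $J'\in\mathcal U$, let $\psi_{J'}$ be this same function applied to the columns at $J'$. These functions have mean zero. They are also orthogonal, since for two distinct tuples some site lies in only one of them. Write $\mathbb E'$ for the present conditional expectation, and put $H(J')=\mathbb E'[h\psi_{J'}]$. Bessel's inequality gives
$$\sum_{J'\in\mathcal U}H(J')^2\le4^{\ell T}\,\mathbb E'(h-\Gamma(\theta))^2 .$$

We next show that $H\in\mathcal W$. Suppose that $J'$ and $J''$ have the same colors in $S_i$. Exchange their $l$th sites for every $l$. This permutation fixes $S_i$, so it fixes the function $k(S_i,\cdot)$. It also preserves the conditional law and sends $\psi_{J'}$ to $\psi_{J''}$. The contribution of $k(S_i,\cdot)$ to $H$ thus depends only on the colors in $S_i$. The constant $\alpha_0$ contributes zero.

Since $H\in\mathcal W$, we have $H(J)^2\le\lambda_{\mathbf u}\sum_{J'}H(J')^2$. Averaging over the conditioned columns proves (S5).

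**(iv) Summing the terms.** Put $X=\sum_{\mathbf u}(\mathbb E_\omega\lambda_{\mathbf u})^{1/2}$, where the sum runs over all possible tuples. This quantity depends only on the training set. Let $e(\theta)^2=\mathbb E_\theta(h-\Gamma(\theta))^2$. By (S3), (S5), and Cauchy–Schwarz,
$$|\partial\,\mathbb E_\theta h|\le C^TX\,e(\theta).\tag{S6}$$

Suppose the supports in $\mathbf u$ form $s$ components under intersection. There are at most $CT^qn^s$ such tuples. For large $n$, each component lifts to $\mathbb Z^D$, and each has at least two sites. Using the components as the groups in Definition 2 gives $\ell-2s\ge\nu$. By Minkowski's inequality and (S4),
$$\|X\|_2\le C^T\sqrt N\sum_{s=1}^qT^qn^{s}\,n^{-(\nu+2s)/2}\le C^T\sqrt{N/n^\nu}.$$
Hence $X^2\le C^TN/(\delta n^\nu)$ with probability at least $1-\delta$.

**(v) Comparing with the target.** Let $\varphi\ge0$ be a nonzero smooth function supported inside the box. Then $\int\varphi\,\partial\Gamma$ is a nonzero constant. Integration by parts gives
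$$\int\varphi\,\partial\Gamma=\int\varphi\,\partial\,\mathbb E_\theta h+(-1)^q\int(\partial\varphi)(\Gamma-\mathbb E_\theta h).$$
Use (S6) for the first term and $|\Gamma-\mathbb E_\theta h|\le e(\theta)$ for the second. This yields $c\le(1+C^TX)\sqrt{L(h)}$ for all models simultaneously. The bound on $X$ completes the proof. ∎

## S5. Rigorous lower bound for the shadow kernel

We use two published inequalities.

**Matrix inequality** [20, Sec. 5]. Independent positive semidefinite $d\times d$ matrices $X_i$ satisfy
$$\mathbb E\Big\|\sum_iX_i\Big\|\le2\Big\|\sum_i\mathbb EX_i\Big\|+C\log(2d)\,\mathbb E\max_i\|X_i\|.\tag{S7}$$

**Hypercontractivity** [21, Chs. 9 and 10]. Consider i.i.d. finite-valued variables whose atoms have probability at least $z$. If $f$ is a sum of functions of at most $s$ of these variables each, then $\|f\|_r\le(C_z\sqrt r)^s\|f\|_2$ for $r\ge2$.

**Lemma 5.** *Let $v_1,\dots,v_N\in\mathbb R^d$ be independent, with $N,d\le n^\mu$. Suppose that $\|v_i\|^2\le Cn^\mu$, and that $\|\langle w,v_i\rangle\|_r\le Cr^{\mu/2}\|w\|$ for all fixed $w$ and all $r\ge2$. Then the off-diagonal part $G^\circ$ of their Gram matrix satisfies*
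$$\mathbb E\|G^\circ\|\le C\big(Nn^\mu\log^{\mu+1}n\big)^{1/2}.$$

*Proof.* The matrix $G^\circ$ is four times the average, over subsets $I\subset[N]$, of its $I\times I^c$ block padded with zeros. It suffices to bound one such block.

Let $B$ have rows $v_i$ for $i\in I$. The moment assumption gives $\|\mathbb Ev_iv_i^{\mathsf T}\|\le C$, so (S7) gives $\mathbb E\|B\|^2\le Cn^\mu\log n$. Taking $r$ of order $\log n$ gives
$$\mathbb E\max_{i\ne j}\langle v_i,v_j\rangle^2\le Cn^\mu\log^\mu n .$$

The squared norm of the block is $\|\sum_{j\notin I}(Bv_j)(Bv_j)^{\mathsf T}\|$. Condition on $B$ and apply (S7) again. The expected squared norm is at most
$$CN\,\mathbb E\|B\|^2+CN\log n\;\mathbb E\max_{i\neq j}\langle v_i,v_j\rangle^2\le CNn^\mu\log^{\mu+1}n.\qquad∎$$

We also need one property of the function $\Psi$ in (1). All its partial derivatives are positive and increasing in each variable. On $[-1,1]^{T\times T}$ they are therefore bounded by their values at the all-ones matrix $\mathbf 1$. Moreover,
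$$\sum_{s_1,t_1,\dots,s_\ell,t_\ell}\partial_{s_1t_1}\cdots\partial_{s_\ell t_\ell}\Psi(\mathbf 1)=\frac{d^\ell}{dy^\ell}\exp(\tau'e^{\gamma'y})\Big|_{y=1}=C_\ell,\tag{S8}$$
which does not depend on $T$.

**Proof of Theorem 3.** Let $M$ be the given monomial. Since $\Gamma$ is nonconstant and $\partial\Gamma\neq0$ on a dense set, we can choose $\theta^*,\theta'$ in the cube with $\partial\Gamma(\theta^*)\ne0$ and $|\Gamma(\theta^*)|<|\Gamma(\theta')|$.

Let $\nabla$ be the mixed forward difference at $\theta^*$ in the directions $P_1,\dots,P_q$. It involves a grid of at most $2^q$ points. Choose its step small enough that $\nabla\Gamma\ne0$ and $|\Gamma|<|\Gamma(\theta')|$ on the grid. Let $\mathcal D$ be uniform on the states given by the grid and $\theta'$.

For a shadow-kernel model, write $\|\alpha\|^2=\sum_{i\ge1}\alpha_i^2$ and $\sigma_\theta^2=\operatorname{Var}_\theta h$.

**(i) The signal is small.** Apply (S3) to $k_{\rm SK}(S',\cdot)$ for any fixed $S'$. A tuple $\mathbf u$ covers $\ell=\mu+q$ distinct cells, lying in shots $t_1,\dots,t_\ell$.

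The product $\prod_l\chi_{u_l}$ is bounded by one and is odd in each of these cells. The remaining factors form a probability density that does not involve them. Averaging over the $2^\ell$ sign flips thus bounds $|I_{\mathbf u}|$ by a mixed difference of $\Psi$ in these cells.

A cell in shot $t$ enters only the entries $Y_{st}$, linearly, and its contribution to each has modulus at most $1/n$. Therefore
$$|I_{\mathbf u}|\le n^{-\ell}\sum_{s_1,\dots,s_\ell}\partial_{s_1t_1}\cdots\partial_{s_\ell t_\ell}\Psi(\mathbf 1).$$
Sum over the at most $n^q$ positions and over the shots, using (S8). This gives $|\partial\,\mathbb E_\theta k_{\rm SK}(S',\cdot)|\le Cn^{-\mu}$. Since $\nabla$ is an integral of $\partial$,
$$|\nabla\,\mathbb E_\theta h|\le Cn^{-\mu}\sqrt N\,\|\alpha\|.\tag{S9}$$

**(ii) The noise does not cancel.** We show that, with probability at least $1-\delta$,
$$\sigma_\theta\ge c\,T^{-2}n^{-\mu/2}\|\alpha\|\quad\text{for all }\alpha\text{ and all grid points }\theta.\tag{S10}$$

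Fix a grid point, and fix $\lfloor cn\rfloor$ sites at mutual distance greater than $6R$. In the first test shot, each of these sites is uncovered and measured in the $Z$ basis with probability at least $1/6$, independently. Except with probability $e^{-cn}$, we can arrange some of these sites into $\mu$ groups of $n'=\lfloor c'n\rfloor$ pairs, all disjoint.

Let $\mathcal F$ consist of the test layout, all test bases, and all test outcomes except the first-shot signs $z_j$ at the paired sites. Given $\mathcal F$, these signs are independent and uniform.

For a pair $e=(j,j')$, put $\zeta_e=(z_j-z_{j'})/\sqrt2$. For pairs $e_1,\dots,e_\mu$, one from each group, define
$$v_i(e_1,\dots,e_\mu)=\mathbb E\big[k_{\rm SK}(S_i,S)\,\zeta_{e_1}\cdots\zeta_{e_\mu}\mid\mathcal F\big].$$
The products $\zeta_{e_1}\cdots\zeta_{e_\mu}$ are orthonormal and have mean zero. Hence
$$\operatorname{Var}(h\mid\mathcal F)\ge\Big\|\sum_i\alpha_iv_i\Big\|^2.\tag{S11}$$

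We now study the $v_i$ as functions of the random training shadows, conditioning on $\mathcal F$ and on the training states. The $v_i$ are independent. By Lemma 2, the columns of $S_i$ at the paired sites are i.i.d.

*Expansion.* Let $x_{js}\in\{0,\pm1\}$ be the $Z$ component of cell $(j,s)$ of $S_i$. Expanding the part of (1) that involves the first test shot gives
$$k_{\rm SK}(S_i,S)=c_i\sum_{d\ge0}\frac{(\tau'/T^2)^d}{d!}\sum_{\mathbf s\in[T]^d}\exp\Big(\gamma'\sum_{l=1}^dY_{s_l1}\Big),$$
where $c_i\in[1,C]$ does not depend on the $z_j$. A uniform sign satisfies $\mathbb E[ze^{bz}]=\tanh(b)\,\mathbb Ee^{bz}$. It follows that
$$v_i=\sum_{d\ge1}\sum_{\mathbf s\in[T]^d}w_{\mathbf s}\;y_1^{\mathbf s}\otimes\dots\otimes y_\mu^{\mathbf s}.$$
Here $y_a^{\mathbf s}$ is indexed by the pairs of group $a$, with
$$y_a^{\mathbf s}(j,j')=\frac{b_j^{\mathbf s}-b_{j'}^{\mathbf s}}{\sqrt2},\qquad b_j^{\mathbf s}=\tanh\Big(\frac{\gamma'}n\sum_{l=1}^dx_{js_l}\Big).$$
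The weights are random, but they obey the deterministic bounds
$$0\le w_{\mathbf s}\le\bar w_{\mathbf s}:=C\frac{(\tau'e^{\gamma'}/T^2)^d}{d!},\qquad w_{(1)}\ge\frac c{T^2},\qquad\sum_{d\ge1}\sum_{\mathbf s\in[T]^d}\bar w_{\mathbf s}\,d^\mu\le\frac CT .$$

*Off-diagonal entries.* For fixed $\mathbf s$, the entries of the vectors $y_a^{\mathbf s}$ are independent, symmetric, and bounded by $Cd/n$. Conditional on their absolute values, $\langle w,\bigotimes_ay_a^{\mathbf s}\rangle$ is a degree-$\mu$ polynomial in independent signs. Its $L^2$ norm is at most $(Cd/n)^\mu\|w\|$. Hypercontractivity and Minkowski's inequality now show that
$$\tilde v_i=Tn^\mu v_i$$
satisfies the moment hypothesis of Lemma 5. Its entries are bounded by $C$, so it also satisfies the norm hypothesis.

*Diagonal entries.* On group $a$, let $X_a(j,j')=x_{j1}-x_{j'1}$, and put $A_a^{\mathbf s}=\langle X_a,y_a^{\mathbf s}\rangle$. Its mean is
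$$m_{\mathbf s}=\sqrt2\,n'\operatorname{Cov}(x_{j1},b_j^{\mathbf s})\ge0,$$
because the shots are independent and $b_j^{\mathbf s}$ is nondecreasing in $x_{j1}$. Since $\operatorname{Var}x_{j1}\ge2/9$, we also have $m_{(1)}\ge c$.

The variable $A_a^{\mathbf s}$ is a sum of $n'$ independent terms bounded by $Cd/n$. Thus $|A_a^{\mathbf s}|\le Cd$ and $\|A_a^{\mathbf s}-m_{\mathbf s}\|_r\le C_rd/\sqrt n$. We obtain
$$\Big\langle\bigotimes_aX_a,\,v_i\Big\rangle\ge\frac c{T^2}-\sum_{\mathbf s}\bar w_{\mathbf s}\Big|\prod_aA_a^{\mathbf s}-m_{\mathbf s}^\mu\Big|,$$
and the last sum has $L^r$ norm at most $C_r/(T\sqrt n)$.

Take $r=6\mu+6$ and use $T\le n^{1/3}$. By Markov's inequality, that sum exceeds $c/(2T^2)$ with probability $O(n^{-\mu-1})$. Since $\|\bigotimes_aX_a\|\le Cn^{\mu/2}$, a union bound gives
$$\|\tilde v_i\|^2\ge c\,n^\mu/T^2\quad\text{for all }i,$$
except with probability $O(1/n)$.

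*Combining the estimates.* By Lemma 5 and (3), the off-diagonal Gram matrix of the $\tilde v_i$ has expected norm at most $C\sqrt{c_\delta}\,n^\mu/T^2$. Therefore
$$\Big\|\sum_i\alpha_iv_i\Big\|^2\ge c\,T^{-4}n^{-\mu}\|\alpha\|^2\quad\text{for all }\alpha,$$
except with probability $C\sqrt{c_\delta}+o(1)$ jointly over the training set and $\mathcal F$.

By Markov's inequality, outside a set of training sets of at most twice this probability, the bound holds with $\mathcal F$-probability at least $1/2$. Average (S11) over $\mathcal F$, take a union bound over the grid, and choose $c_\delta$ small. This proves (S10).

From now on, fix a training set satisfying (S10). By (3) and (S9), uniformly in $\alpha$,
$$|\nabla\,\mathbb E_\theta h|\le CT^2\sqrt{N/n^\mu}\,\min_\theta\sigma_\theta\le o(1)\min_\theta\sigma_\theta,\tag{S12}$$
where the minimum is over the grid.

**(iii) The noise has constant probability.** We show that, at each grid point and for both choices of sign,
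$$\Pr\nolimits_\theta\big[\pm(h-\mathbb E_\theta h)\ge c\,\sigma_\theta\big]\ge c.\tag{S13}$$
This is trivial if $\alpha=0$. Otherwise $\sigma_\theta>0$ by (S10).

For each $i$, Taylor expand $\Psi$ to degree $2\mu$ around the mean of the overlap matrix $Y$ between $S_i$ and $S$. Finite-range dependence gives $\|Y_{st}-\mathbb E_\theta Y_{st}\|_r\le C_r/\sqrt n$. By (S8) and Hölder's inequality, each remainder has $L^2$ norm at most $Cn^{-\mu-1/2}$.

After centering, $h-\mathbb E_\theta h=f+f'$, where $f$ is a mean-zero polynomial of degree at most $2\mu$ in the outcomes. By (S10),
$$\|f'\|_2\le Cn^{-\mu-1/2}\sqrt N\|\alpha\|=o(\sigma_\theta).$$

The shadow can be generated from one i.i.d. variable per cell. This variable records the mark, the outcomes to use if the mark is an impurity, and the outcome to use if the cell is uncovered. Its atoms have probability at least $c$, and each $a_{jt}$ depends on at most $C$ of these variables. Hypercontractivity gives $\|f\|_4\le C\|f\|_2$.

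Hölder's inequality then gives $\mathbb E(\pm f)_+=\|f\|_1/2\ge c\|f\|_2$. Apply the Paley–Zygmund inequality to $(\pm f)_+$ and Chebyshev's inequality to $f'$. This proves (S13).

**(iv) Evaluating the loss.** By (S12), for large $n$,
$$|\nabla\Gamma|\le\min_\theta\sigma_\theta+2^q\max_\theta|\mathbb E_\theta h-\Gamma(\theta)| .$$
The left side is a positive constant. Some grid point therefore has $\sigma_\theta+|\mathbb E_\theta h-\Gamma(\theta)|\ge c$. Apply (S13) with the sign of the bias. At this point, $|h-\Gamma(\theta)|\ge c$ with probability at least $c$.

Any allowed clipping level satisfies $C_0\ge|\Gamma(\theta')|$, so
$$|\operatorname{clip}(h)-\Gamma(\theta)|\ge\min\big\{|h-\Gamma(\theta)|,\ |\Gamma(\theta')|-|\Gamma(\theta)|\big\}.$$
The second entry is a positive constant, and each grid point has constant probability under $\mathcal D$. Both the clipped and the unclipped loss are thus at least a constant $\epsilon_0^2$. ∎

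**Proof of Corollary 1.** Steps (i)–(iii) apply to any fixed grid and any training distribution on the states $\rho_\theta$. Use the two points $\theta_\pm$ with $\theta_P=\pm\theta_0/2$ and all other coordinates zero.

A constant classifier errs with probability at least $1/2$, so assume $\alpha\ne0$. If $\mathbb E_+h<c\sigma_+$, then (S13) gives $\Pr_+[h<0]\ge c$. Otherwise (S12) gives $\mathbb E_-h\ge0$, and (S13) gives $\Pr_-[h>0]\ge c$. ∎

## References

1. K. Chinzei, Q. H. Tran, N. Matsumoto, Y. Endo, and H. Oshima, *Provably scalable learning from quantum many-body data via locality*, arXiv:2509.13705.
2. H.-Y. Huang, R. Kueng, and J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nat. Phys. **16**, 1050 (2020).
3. H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert, and J. Preskill, *Provably efficient machine learning for quantum many-body problems*, Science **377**, eabk3333 (2022).
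4. S. Thanasilp, S. Wang, M. Cerezo, and Z. Holmes, *Exponential concentration in quantum kernel methods*, Nat. Commun. **15**, 5200 (2024).
5. D. Hsu, *Dimension lower bounds for linear approaches to function approximation*, arXiv:2508.13346.
6. P. Kamath, O. Montasser, and N. Srebro, *Approximate is good enough: Probabilistic variants of dimensional and margin complexity*, COLT (2020).
7. B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, *Linearized two-layers neural networks in high dimension*, arXiv:1904.12191.
8. K. Donhauser, M. Wu, and F. Yang, *How rotational invariance of common kernels prevents generalization in high dimensions*, arXiv:2104.04244.
9. C. Wei, J. D. Lee, Q. Liu, and T. Ma, *Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel*, arXiv:1810.05369.
10. Z. Li, Y. Zhang, and S. Arora, *Why are convolutional nets more sample-efficient than fully-connected nets?*, arXiv:2010.08515.
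11. T. Misiakiewicz and S. Mei, *Learning with convolution and pooling operations in kernel methods*, arXiv:2111.08308.
12. E. Abbe and E. Boix-Adserà, *On the non-universality of deep learning: quantifying the cost of symmetry*, arXiv:2208.03113.
13. E. Székely, L. Bardone, F. Gerace, and S. Goldt, *Learning from higher-order correlations, efficiently: hypothesis tests, random features, and neural networks*, arXiv:2312.14922.
14. I. J. Good, *A new formula for cumulants*, Math. Proc. Cambridge Philos. Soc. **78**, 333 (1975).
15. P. Bonnier, H. Oberhauser, and Z. Szabó, *Kernelized cumulants: Beyond kernel mean embeddings*, arXiv:2301.12466.
16. T. T. Cai and Z. Ma, *Optimal hypothesis testing for high dimensional covariance matrices*, Bernoulli **19**, 2359 (2013).
17. D. Zou, J. Wu, V. Braverman, Q. Gu, and S. M. Kakade, *Benign overfitting of constant-stepsize SGD for linear regression*, COLT (2021).
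18. J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee, and B. Yu, *Risk comparisons in linear regression: Implicit regularization dominates explicit regularization*, arXiv:2509.17251.
19. R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, arXiv:1011.3027.
20. J. A. Tropp, *The expected norm of a sum of independent random matrices: An elementary approach*, arXiv:1506.04711.
21. R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).
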